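\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{teo}{Theorem}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}
\newtheorem{ejem}[teo]{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\EV}{\operatorname{EV}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Du}{\operatorname{D}(\omega)}

\begin{document}

\title{A short proof of the eigenvalue formula for matrices with cyclic monotone entries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the formula of Arizmendi and Celestino for the nonzero eigenvalues of an alternating product of matrices whose entries form a cyclically monotone pair of families, the first one being trace class. The two sides of the formula are realized as $ST$ and $TS$ for two Hilbert space operators $S$ and $T$. No selfadjointness is needed.
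\end{abstract}

\section{Introduction}

Since the work of Voiculescu \cite{Voi}, free probability has described large random matrices through their normalized traces. To see individual eigenvalues one also needs the non-normalized trace. Building on calculations of Shlyakhtenko \cite{Shl}, Collins, Hasebe and Sakuma \cite{CHS} introduced \emph{cyclic monotone independence} for this purpose. It is the limiting relation between matrices which converge to trace class operators and matrices which are randomly rotated.

In \cite{CHS} the multiset $\EV$ of nonzero eigenvalues was computed for four types of polynomials in cyclically monotone elements. Arizmendi and Celestino \cite{AC} then found one formula behind all of them. For a matrix $B=(b_{ij})$, write $B'=(\tau(b_{ij}))$. The other definitions are recalled in Section 2.

\begin{teo}[Theorem 12 in \cite{AC}]\label{main}
Let $(\Cc,\tau)$ be a non-commutative probability space with a tracial weight $\omega$, and let $A_1,\dots,A_k\in M_n(\Du)$ and $B_0,\dots,B_k\in M_n(\Cc)$. Suppose that the entries of the $A_p$ form a trace class family, and that this family and the family of entries of the $B_q$ form a cyclically monotone pair. Then
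\begin{equation}\label{formula}
\EV(B_0A_1B_1\cdots A_kB_k)=\EV\big(A_1B_1'\cdots A_{k-1}B_{k-1}'A_k\,(B_kB_0)'\big).
\end{equation}
\end{teo}

The proof in \cite{AC} expands the traces of the powers of both products into sums over matrix indices and compares them. It then invokes the theorem that these traces determine the eigenvalues, which is obtained in \cite[Section 2]{CHS} from polynomial approximation and a criterion for convergence of eigenvalues. That theorem concerns selfadjoint elements already known to have operator realizations. Further arguments are therefore needed for \eqref{formula} as stated: the product on the left has to be realized by an operator, and the product on the right is usually not selfadjoint. (Numbering and comments refer to the arXiv versions of the cited papers, and to the first version of \cite{AC}.)

Our observation is that \eqref{formula} is an instance of the elementary identity
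\[
\EV(ST)=\EV(TS).
\]
In an operator model for the left-hand side, the inner matrices $B_q$ appear as $B_q'$ from the start. Moving the first factor to the end produces $(B_kB_0)'$, and the proof is finished. Traces of powers of the two sides are never compared, and no result of \cite{AC} or \cite{CHS} is used. The same argument shows that both sides are defined and that their Jordan blocks at nonzero eigenvalues agree, which traces of powers cannot detect.

The ingredients are known, and what we add is their combination. The model is a form of the tensor product model of Arizmendi, Hasebe and Lehner \cite{AHL}. It is also a Hilbert space version of the quotient map of Collins, Leid and Sakuma \cite[Theorem 2.1]{CLS}, who used such a model to compute moments of polynomials. The comparison of $ST$ with $TS$ goes back to Sylvester, and to Flanders \cite{Fla} for Jordan blocks. In determinant form it is a standard tool for outliers of random matrices, see for instance \cite{BBCC}. We prove the versions that we need.

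Section 2 contains the definitions and two short lemmas on eigenvalues. In Section 3 we prove Theorem \ref{main} and apply the same factorization to general polynomials. Section 4, on which nothing else depends, illustrates the result with random matrices.

\section{Preliminaries}

\subsection{Cyclic Monotone Independence}

A \emph{non-commutative probability space} $(\Cc,\tau)$ consists of a unital complex $*$-algebra and a tracial linear functional with $\tau(1)=1$. As in \cite{AC}, we assume neither that $\tau$ is positive nor that the elements of $\Cc$ are bounded. A \emph{tracial weight} is a linear functional $\omega$ on a $*$-subalgebra $\Du\subset\Cc$ which satisfies $\omega(uv)=\omega(vu)$, $\omega(u^*)=\overline{\omega(u)}$ and $\omega(u^*u)\ge0$ there. On $M_n(\Du)$ we use the weight $\Tr_n\otimes\,\omega$.

\begin{defi}
The \emph{moments} of order $m\geq 1$ of a finite family in $\Du$ are the values of $\omega$ on products of $m$ factors, each of which is a member of the family or the adjoint of one. A \emph{model} of the family is a family of trace class operators on a separable Hilbert space which has the same moments with respect to $\Tr$. The family is \emph{trace class} if it has a model.
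\end{defi}

\begin{defi}\label{defcm}
Take a finite family in $\Du$ and a finite family in $\Cc$. Let $\A$ be the $*$-algebra generated by the first, with no unit adjoined, and $\B$ the unital $*$-algebra generated by the second. Let $\I$ be the span of the products $b_0a_1b_1\cdots a_mb_m$ with $m\ge1$, $a_j\in\A$, $b_j\in\B$. The pair of families is \emph{cyclically monotone} if $\I\subset\Du$ and all such products satisfy
\begin{equation}\label{cm}
\omega(b_0a_1b_1\cdots a_mb_m)=\omega(a_1\cdots a_m)\,\tau(b_1)\cdots\tau(b_{m-1})\,\tau(b_mb_0).
\end{equation}
\end{defi}

This is the form of the rule in \cite[Remark 3.3]{CHS} and \cite[Definition 2]{CLS}. In \cite{AC} it is written only for $b_0=1$. Our proof covers that reading too, see Remark \ref{literal}.

\subsection{Eigenvalues}

For a trace class operator $x$, let $\EV(x)$ be the multiset of its nonzero eigenvalues, counted with algebraic multiplicity. It is determined by the numbers
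\[
d_{\lambda,r}(x)=\dim\ker(x-\lambda)^r,\qquad \lambda\ne0,\ r\ge1,
\]
which also give the geometric multiplicities and the sizes of the Jordan blocks. For a trace class element $a$ one defines $\EV(a)=\EV(x)$, where $x$ is any model of $a$. Zero has to be left out because $x\oplus0$ is again a model.

The only role of the first lemma is to confirm that this definition does not depend on the model. It is a weak form of the theorems of Specht \cite{Spe} and Deckard \cite{Dec} on unitary invariants.

\begin{lem}\label{defined}
The numbers $d_{\lambda,r}(x)$ of a trace class operator $x$ depend only on its moments of order at least two.
\end{lem}

\begin{proof}
Put $t=(1-x/\lambda)^r$. For all small $\varepsilon>0$ the operator $1-\varepsilon t^*t$ is a positive contraction, so its powers converge strongly to the orthogonal projection $E$ onto $\ker t$. Since $1-t$ is trace class and $(1-t)E=E$,
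\[
d_{\lambda,r}(x)=\Tr\big((1-t)^2E\big)=\lim_{j\to\infty}\Tr\big((1-t)^2(1-\varepsilon t^*t)^j\big).
\]
Each trace on the right is a linear combination of moments of order at least two, with coefficients depending only on $\lambda,r,\varepsilon,j$.
\end{proof}

\begin{lem}\label{flip}
Let $S:H_1\to H_2$ and $T:H_2\to H_1$ be bounded operators, one of them trace class. Then $d_{\lambda,r}(ST)=d_{\lambda,r}(TS)$ for all $\lambda\neq0$ and $r\ge1$. In particular, $\EV(ST)=\EV(TS)$.
\end{lem}

\begin{proof}
Since $T(ST-\lambda)^r=(TS-\lambda)^rT$, the operator $T$ maps $\ker(ST-\lambda)^r$ into $\ker(TS-\lambda)^r$. It is injective there, because $T\xi=0$ gives $(ST-\lambda)^r\xi=(-\lambda)^r\xi$. Now exchange $S$ and $T$.
\end{proof}

\section{Main Results}

Fix a cyclically monotone pair whose first family has a model on a Hilbert space $H$, and let $\B$ and $\I$ be as in Definition \ref{defcm}.

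\subsection{Matrices with Cyclic Monotone Entries}

If all operators of the model vanish, then $\omega=0$ on $\I$ by \eqref{cm}. Every matrix over $\I$ then has the model $0$, and there is nothing to prove. Otherwise $\omega(a^*a)>0$ for some member $a$ of the first family, and
\[
\omega(a^*a)\,\tau(b^*b)=\omega\big((ba)^*(ba)\big)\ge0\qquad(b\in\B).
\]
So $\tau$ is positive on $\B$, and in particular $\tau(b^*)=\overline{\tau(b)}$. Let $K$ be the separable Hilbert space obtained from $\B$ with $\langle b,c\rangle=\tau(c^*b)$ by dividing out the null vectors and completing. For $b\in\B$ define the bounded operators
\[
L(b):H\to H\otimes K,\quad \xi\mapsto\xi\otimes b,\qquad\qquad R(b)=L(b^*)^*.
\]
By the definition of the inner product,
\begin{equation}\label{RL}
R(b)L(c)=\tau(bc)\,1_H .
\end{equation}

A \emph{word} is a formal expression $w=b_0a_1b_1\cdots a_mb_m$, where $m\ge1$, $b_j\in\B$, and each $a_j$ is a member of the first family or the adjoint of one. Products and adjoints of words are again words, and the values of the words span $\I$. If $x_j$ is the operator on $H$ corresponding to $a_j$, we put
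\[
\widehat w=L(b_0)\,x_1\tau(b_1)x_2\cdots\tau(b_{m-1})x_m\,R(b_m).
\]
This is a trace class operator on $H\otimes K$.

\begin{prop}\label{model}
Write the entries of $W\in M_n(\I)$ as linear combinations of words, and let $\widehat W$ be obtained by replacing each word $w$ by $\widehat w$. Then $\widehat W$ is a model of $W$.
\end{prop}

\begin{proof}
The assignment $w\mapsto\widehat w$ respects products by \eqref{RL}, and it respects adjoints because $L(b)^*=R(b^*)$ and $\overline{\tau(b)}=\tau(b^*)$. By the cyclicity of $\Tr$, \eqref{RL} and \eqref{cm},
\[
\Tr\widehat w=\Tr(x_1\cdots x_m)\,\tau(b_1)\cdots\tau(b_{m-1})\,\tau(b_mb_0)=\omega(w).
\]
These three properties pass to formal linear combinations of words and to matrices of them. Hence $W$ and $\widehat W$ have the same moments.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $X_p$ be the operator on $H^n$ obtained by replacing the entries of $A_p$ by the corresponding operators of the model. Apply $L$ and $R$ to matrices entry by entry, and set
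\[
S=L(B_0),\qquad T=X_1B_1'\cdots X_{k-1}B_{k-1}'X_k\,R(B_k).
\]
For $W=B_0A_1B_1\cdots A_kB_k$ we have $\widehat W=ST$, so $ST$ is a model of the product on the left of \eqref{formula}. By \eqref{RL} we have $R(B_k)L(B_0)=(B_kB_0)'$, so
\[
TS=X_1B_1'\cdots X_{k-1}B_{k-1}'X_k\,(B_kB_0)'.
\]
This is a model of the product on the right of \eqref{formula}, since the primed matrices are scalar. Lemma \ref{flip} gives $\EV(ST)=\EV(TS)$.
\end{proof}

We have in fact shown that both products are trace class and that all their numbers $d_{\lambda,r}$ agree. Thus \eqref{formula} also holds with geometric multiplicities.

\begin{rem}\label{literal}
Suppose that \eqref{cm} is assumed only for $b_0=1$. It then follows for every $b_0$ when $m\ge2$: the element $v=b_1a_2\cdots a_mb_m$ lies in $\I$, so traciality gives $\omega(b_0a_1v)=\omega(vb_0a_1)=\omega(a_1vb_0)$. Hence for $k\ge2$ the proof is unchanged. For $k=1$ it shows that $ST$ has the same moments of order at least two as $W$. By Lemma \ref{defined}, every model of $W$ has the same numbers $d_{\lambda,r}$ as $ST$. So \eqref{formula} holds whenever its left-hand side is defined.
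\end{rem}

\subsection{General Polynomials}

Polynomials such as $a+babab$, whose monomials have different degrees in $a$, are treated by a separate reduction in \cite[Section 3.3]{AC}. The factorization above applies to them directly.

Any $P\in\I$ is a sum of words, since scalars can be absorbed into $b_0$. So $P=\sum_{i=1}^s b_iu_ic_i$, where $b_i,c_i\in\B$ are the outer factors of the $i$-th word and $u_i$ is the part between them. Let $u_i'\in\A$ be obtained from $u_i$ by replacing each of its factors $b\in\B$ by $\tau(b)$.

\begin{cor}\label{poly}
For a cyclically monotone pair whose first family is trace class, every $P=\sum_{i=1}^s b_iu_ic_i\in\I$ is trace class, and
\[
\EV(P)=\EV\big(\diag(u_1',\dots,u_s')\,G\big),\qquad G=\big(\tau(c_ib_j)\big)_{i,j=1}^s .
\]
\end{cor}

\begin{proof}
Let $y_i$ be the operator on $H$ corresponding to $u_i'$. Let $S$ be the row with entries $L(b_j)$ and $T$ the column with entries $y_iR(c_i)$. Then $ST=\widehat P$ and $TS=\diag(y_1,\dots,y_s)\,G$. Apply Proposition \ref{model} and Lemma \ref{flip}.
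\end{proof}

Note that a model $x$ of a selfadjoint element is selfadjoint, because $\Tr((x-x^*)^*(x-x^*))=0$.

\begin{ejem}
Let all the $u_i$ equal one selfadjoint element $a$. Diagonalizing its model shows that $\EV(P)$ consists of the nonzero eigenvalues of the matrices $\mu G$, for $\mu\in\EV(a)$. For $ab+ba$ and $\mathrm{i}(ab-ba)$, with $b$ selfadjoint, the matrix $G$ is respectively
\[
\begin{pmatrix}\tau(b)&\tau(b^2)\\1&\tau(b)\end{pmatrix}
\qquad\text{and}\qquad
\mathrm{i}\begin{pmatrix}\tau(b)&-\tau(b^2)\\1&-\tau(b)\end{pmatrix}.
\]
The eigenvalues are $\tau(b)\pm\sqrt{\tau(b^2)}$ and $\pm\sqrt{\tau(b^2)-\tau(b)^2}$. As in \cite{AC}, this recovers the anticommutator and commutator formulas of \cite{CHS}.
\end{ejem}

\section{Applications to Random Matrices}

Let $\mathbf A_N$ and $\mathbf B_N$ be tuples of deterministic $N\times N$ matrices, and let $U_N$ be Haar unitary. Assume that the moments of $\mathbf A_N$ with respect to $\Tr_N$ converge to those of a trace class family $\mathbf a$, and that the moments of $\mathbf B_N$ with respect to $\frac1N\Tr_N$ converge to those of a family $\mathbf b$. Take the pair $(\mathbf a,\mathbf b)$ to be cyclically monotone. We use two results of Collins, Hasebe and Sakuma.

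\begin{enumerate}
\item Almost surely, $\Tr_N Q(\mathbf A_N,U_N\mathbf B_NU_N^*)\to\omega(Q(\mathbf a,\mathbf b))$ for every $*$-polynomial $Q$ with $Q(0,\cdot)=0$ \cite[Theorem 4.3]{CHS}.
\item If $y_N$ and $y$ are selfadjoint trace class operators with $\Tr y_N^m\to\Tr y^m$ for all $m\ge1$, then $\EV(y_N)\to\EV(y)$ \cite[Proposition 2.8]{CHS}. This means that the positive eigenvalues and the negative eigenvalues, each listed by decreasing modulus and padded with zeros, converge term by term.
\end{enumerate}

The existence of the following limit is \cite[Corollary 4.4]{CHS}, and Corollary \ref{poly} computes it.

\begin{prop}
Under the assumptions above, let $P$ be a selfadjoint $*$-polynomial with $P(0,\cdot)=0$, and write $P(\mathbf a,\mathbf b)$ as in Corollary \ref{poly}. Then, almost surely,
\[
\lim_{N\to\infty}\EV\big(P(\mathbf A_N,U_N\mathbf B_NU_N^*)\big)=\EV\big(\diag(u_1',\dots,u_s')\,G\big).
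\]
\end{prop}

\begin{proof}
By Corollary \ref{poly}, $P(\mathbf a,\mathbf b)$ has a model $y$ with the stated eigenvalues, and $y$ is selfadjoint. Apply the first result to $Q=P^m$, and then the second.
\end{proof}

\begin{ejem}
Let $A=\diag(2^{-1},\dots,2^{-N})$ and $B=U_ND_NU_N^*$. Here the $D_N$ are deterministic Hermitian matrices whose normalized moments converge to those of an element $b$ with $\tau(b)=1$ and $\tau(b^2)=2$. For $P=a+babab$ we have $u_1'=a$, $u_2'=a^2$ and
\[
\diag(u_1',u_2')\,G=\begin{pmatrix}a&a\\a^2&2a^2\end{pmatrix}.
\]
Hence, almost surely, the limiting nonzero eigenvalues of $A+BABAB$ are
\[
\frac{\mu}{2}\Big(1+2\mu\pm\sqrt{1+4\mu^2}\Big),\qquad \mu=2^{-1},2^{-2},\dots
\]
This is a closed form for the limit which is illustrated numerically in \cite[Example 22]{AC}.
\end{ejem}

\end{document}
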